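# Leverage Bias and the Limits of Least Squares in Semiparametric Estimation

Claude

*Autonomous unpublished manuscript*

## Abstract

A mean with data missing at random can be estimated efficiently when the Hölder orders of the regression function and the inverse propensity score satisfy $s_\gamma+s_\alpha>r/2$, where $r$ is the number of covariates. Newey and Robins (2018) reached this minimal condition with a cross-fit least squares plug-in estimator and the Haar basis when both orders are at most one. They left open whether smoother bases can do the same. We show that they cannot.

We consider least squares with nonrandom regressors and a nonrandom quadratic penalty, whose maximal leverage $K$ satisfies $K\ln(K)/n\to0$. The covariate density is only assumed bounded and bounded away from zero. Take any positive orders with $s_\gamma+s_\alpha=r/2$, one of which exceeds one. Then every such cross-fit plug-in estimator has worst case mean absolute error polynomially larger than $n^{-1/2}$, even after both orders are slightly increased.

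For first steps with the usual approximation rates up to an order above $\max\{1,s_\gamma,s_\alpha\}$, such as splines and Sobolev kernel ridge regression, we find the exact order of the worst case bias. The plug-in estimator can then be tuned to be uniformly efficient if and only if $2s_\gamma+s_\alpha>r$. For the doubly cross-fit doubly robust estimator with a common spline basis of such order, the exact condition is $4s_\gamma+3s_\alpha>2r$.

Keywords: Semiparametric efficiency, series estimation, kernel ridge regression, cross-fitting, leverage.

## 1. Introduction

A standard way to estimate a mean with missing data, or an average treatment effect, is to fit a flexible regression by least squares and average the fitted values. Least squares residuals are orthogonal to the regressors. The approximation bias of this estimator is therefore a product of two approximation errors, although only one function is estimated (Newey, 1994). This suggests that undersmoothed least squares with a good basis might be efficient whenever any estimator is.

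Newey and Robins (2018), henceforth NR, proved this for the Haar basis and functions that are Hölder of order at most one. Their proof rests on a moment inequality, and they asked whether other splines satisfy it. For those splines their bounds have an extra term, both for the cross-fit (CF) plug-in estimator and for the doubly cross-fit doubly robust (DCDR) estimator of the missing data mean.

We show that the extra term is a real bias, which we call leverage bias, and that it cannot be avoided by changing the basis. We allow any nonrandom regressors and quadratic penalty, subject to the usual growth condition on maximal leverage. The covariate density is bounded and bounded away from zero but need not be smooth. There are three main results.

First, we find the exact order of the worst case bias of the plug-in estimator for every first step with the usual approximation rates up to a high enough order exceeding one. The order is the same for splines, wavelets, piecewise polynomials and Sobolev kernel ridge regression. When both nuisance functions have smoothness $s$, uniform efficiency is attainable exactly when $s>r/3$, whereas the minimal condition is $s>r/4$.

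Second, we drop all approximation assumptions. For the missing data mean, no choice of regressors and penalty gives root-n mean absolute error near a boundary point of the minimal condition at which both Hölder orders are positive and one exceeds one. Such points exist exactly when $r\ge3$. Thus the restriction to orders at most one in the Haar result of NR is a restriction on least squares itself.

Third, double cross-fitting reduces leverage bias but does not remove it. For the DCDR estimator of the missing data mean, with one spline basis of high enough positive degree and equal smoothness, the exact condition is $s>2r/7$.

The minimal condition is due to Robins et al. (2009). Higher order influence function (HOIF) estimators attain it, as shown by Robins et al. (2008) and, without smoothness of the density, by Liu et al. (2017). Those authors and Zhang, Liu, and Zhang (2026) remark on the absence of simpler estimators with this property. Our results explain why the most familiar candidate fails. The sufficient conditions $2s_\gamma+s_\alpha>r$ and $4s_\gamma+3s_\alpha>2r$ for splines come from NR, who build on Ichimura and Newey (2017). Our contribution is their necessity and the results for general first steps. Hirshberg, Maleki, and Zubizarreta (2019) give sufficient conditions for kernel methods. McClean et al. (2024) extend the positive DCDR results for the expected conditional covariance. McGrath and Mukherjee (2022) give upper and lower bounds for estimators of that functional based on wavelet projections.

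The leading term of the bias is not new. Covariances between leverage and residuals appear in the analysis of regression adjustment by Lin (2013) and Lei and Ding (2021). Related many regressor biases are studied by Cattaneo, Jansson, and Ma (2019). What is new is a proof that accurate approximation of smooth functions forces this term to be large. That result is similar in spirit to the saturation theorems for positive operators in DeVore and Lorentz (1993), though least squares operators need not be positive.

Section 2 explains the bias. Section 3 defines the estimators and gives the assumptions. Sections 4, 5, and 6 contain the three main results. Proofs are in the Appendix.

To state the question precisely, let $z_1,\dots,z_n$ be i.i.d. and consider the expansion
$$
\sqrt n(\hat\beta-\beta_0)=\frac1{\sqrt n}\sum_{i=1}^n\psi(z_i)+O_p(\Delta_n),\tag{1.1}
$$
where $\psi$ is the efficient influence function. Unless stated otherwise, $O_p$ and $o_p$ statements hold along every sequence of distributions in the model. We call $\hat\beta$ *uniformly efficient* if (1.1) holds in this sense with $\Delta_n\to0$. For $\zeta_\gamma=s_\gamma/r$, $\zeta_\alpha=s_\alpha/r$, and $K$ regressors, the fast remainder sought by NR is
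$$
\Delta_n^*=\sqrt nK^{-\zeta_\gamma-\zeta_\alpha}+e_n,\qquad e_n=K^{-\zeta_\gamma}+K^{-\zeta_\alpha}+\sqrt{K/n}.
$$
Some choice of $K$ makes $\Delta_n^*\to0$ exactly when $s_\gamma+s_\alpha>r/2$. We ask how close least squares can come to this.

## 2. Cross-Fitting and Leverage Bias

This section is informal. Let $\hat\gamma$ be the regression of $y$ on an orthonormal vector $p(x)$ in a sample of size $n$. Let $\rho$ be the residual from the population regression of $\gamma_0(x)=E[y|x]$ on $p(x)$, and let $\ell(x)=p(x)^Tp(x)$ be the leverage. Expanding the inverse second moment matrix gives
$$
E\int\alpha_0(\hat\gamma-\gamma_0)\,dF_0\approx-E[\alpha_0\rho]-\frac1nE[\alpha_0\ell\rho].
$$
The first term is the product bias. The second is the leverage bias, which can be as large as $K^{1-\zeta_\gamma}/n$. It arises within the sample used to fit $\hat\gamma$, so evaluating $\hat\gamma$ on other observations does not remove it.

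Take $\alpha_0$ constant. The leverage bias vanishes when $\ell$ is a linear combination of the regressors, as it is for the Haar basis. Other bases can have this property at a particular density. For example, trigonometric series have constant leverage under a uniform density. But the density is unknown, and changing it changes $\ell$ by a linear combination of products of regressors. For the bias to be small at all densities, such products must lie close to the span of the regressors.

A space that is closed under products cannot approximate to an order higher than one. If it contains a good approximation $w$ to a coordinate $x_1$, it also contains $\exp(itw)$, which approximates $\exp(itx_1)$ for large $t$. Approximation of order higher than one would let $t$ be so large that the space would need more than $K$ dimensions. Theorem 2 makes this argument quantitative.

## 3. Estimators of Average Linear Functionals

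Each observation contains covariates $x\in[0,1]^r$, an indicator $d$, and an outcome $y$ that is seen when $d=1$. Let $\gamma_0(x)=E[y|x,d=1]$ and $\beta_0=E[m(z,\gamma_0)]$. We consider two examples.

For the *missing data mean*, $m(z,\gamma)=\gamma(x)$ and $\alpha_0(x)=1/\Pr(d=1|x)$. For the *expected conditional covariance*, $d=1$, $m(z,\gamma)=a\{y-\gamma(x)\}$, and $\alpha_0(x)=-E[a|x]$. In both,
$$
\psi(z)=m(z,\gamma_0)-\beta_0+d\,\alpha_0(x)\{y-\gamma_0(x)\}.
$$

Let $\|g\|_{C^s}$ be the Hölder norm of order $s$, involving derivatives of order less than $s$. Fix $s_\gamma,s_\alpha>0$ and $C_0\ge100$. The model $\mathcal P$ consists of all distributions satisfying the following condition.

**Assumption 1:** *The density of $x$ lies between $1/C_0$ and $C_0$. Each of $Var(y|x,d=1)$, $\|\gamma_0\|_{C^{s_\gamma}}$, and $\|\alpha_0\|_{C^{s_\alpha}}$ is at most $C_0$. For missing data, $1/C_0\le\Pr(d=1|x)\le1-1/C_0$. For the covariance, $E[a^2|x]$ and $E[a^2y^2]$ are at most $C_0$.*

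A first step consists of a linear space $\mathcal H$ of measurable functions and a positive semi-definite symmetric bilinear form $J$ on it. Both may depend on $n$ but not on the data. Given a training sample with $N$ complete cases, $\hat\gamma$ minimizes
$$
\frac1N\sum_{i:d_i=1}\{y_i-g(x_i)\}^2+J(g,g)
$$
over $g\in\mathcal H$. Any convention may be used if there is no unique minimizer. Series regression is the case $J=0$.

Split the sample into a fixed number $L\ge2$ of groups $I_l$ of as nearly equal size as possible. Let $\hat\gamma_l$ use the observations outside $I_l$. The CF plug-in estimator is
$$
\hat\beta=\frac1n\sum_{l=1}^L\sum_{i\in I_l}m(z_i,\hat\gamma_l).
$$
For missing data we also consider the *full sample* estimator $n^{-1}\sum_i\hat\gamma(x_i)$, where $\hat\gamma$ uses all the data. With $J=0$ this is the usual regression imputation estimator, which is also a balancing weights estimator (Kline, 2011).

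**Assumption 2:** *$\mathcal H$ is a separable Hilbert space with squared norm $\int g^2dx+J(g,g)$, and*
$$
\sup_xg(x)^2\le K\Big\{\int g^2dx+J(g,g)\Big\}\quad\text{for all }g\in\mathcal H,\tag{3.1}
$$
*where $K\to\infty$ and $K\ln(K)/n\to0$.*

For series, $K$ bounds the leverage under the uniform density. The growth condition is the standard one for convergence of the second moment matrix, as in Belloni et al. (2015). Sections 4 and 6 also use the next condition. Section 5 does not.

**Assumption 3:** *There is $\bar s>\max\{1,s_\gamma,s_\alpha\}$ and a constant $C$ such that, for $s\in\{s_\gamma,s_\alpha,\bar s\}$ and every $g\in C^s$, some $u\in\mathcal H$ satisfies*
$$
\sup_x|g(x)-u(x)|+J(u,u)^{1/2}\le CK^{-s/r}\|g\|_{C^s}.
$$

By *splines of degree $\kappa$* we mean tensor product splines with evenly spaced simple knots, $J=0$, and $K$ proportional to the number of terms. They satisfy (3.1), and they satisfy Assumption 3 when $\kappa+1>\max\{1,s_\gamma,s_\alpha\}$. The same holds for piecewise polynomials and boundary corrected wavelets of high enough order.

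Kernel ridge regression in the Sobolev space $H^\mu$, with $\mu>\max\{r/2,1,s_\gamma,s_\alpha\}$, is also covered. Here $J(g,g)$ is proportional to $K^{-2\mu/r}\|g\|_{H^\mu}^2$. The Sobolev inequality gives (3.1), and smoothing $g$ at bandwidth $K^{-1/r}$ gives $u$.

Let $\theta=\Pr(d=1)$ and let $f$ be the density of $x$ given $d=1$. Write $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ for the inner product and norm of $L_2(f)$. Give $\mathcal H$ the inner product $\langle g,u\rangle_{\mathcal H}=\langle g,u\rangle+J(g,u)$, with reproducing kernel $k(x,x')=k_x(x')$. Define
$$
\ell(x)=k(x,x),\qquad Sg=\int g(x)k_xf(x)\,dx,\qquad R=I-S.
$$
Thus $\ell$ is the leverage, $Sg$ is the population fit to $g$, and $Rg$ is the residual. All three depend on $f$.

## 4. The Plug-in Estimator

We begin by isolating the bias. Let
$$
b_n=K^{-\zeta_\gamma-\zeta_\alpha}+K^{1-\zeta_\gamma}/n .
$$

**Lemma 1:** *If Assumptions 1–3 are satisfied then the CF plug-in estimator satisfies*
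$$
\hat\beta-\beta_0=\frac1n\sum_{i=1}^n\psi(z_i)+B_n+O_p(e_n/\sqrt n)+o_p(b_n),
$$
$$
B_n=-\theta\langle\alpha_0,R\gamma_0\rangle-\frac{L}{(L-1)n}\langle\alpha_0\ell,R\gamma_0\rangle=O(b_n).
$$
*For the full sample estimator the same holds with the last term of $B_n$ replaced by $-n^{-1}\langle(\alpha_0-1)\ell,R\gamma_0\rangle$.*

Hence (1.1) holds with $\Delta_n=\Delta_n^*+K^{1-\zeta_\gamma}/\sqrt n$. The next result shows that no first step with approximation order above one can make the added term smaller. Let $c_\omega(x)=\cos(2\pi\omega^Tx)$, where $\omega$ is a vector of positive integers.

**Theorem 2:** *Let $(\mathcal H,J)$ be as in Assumption 2, with (3.1) holding for some number $K$. Let $f$ be a density between $1/C_1$ and $C_1$. Suppose that for some $s>1$ and $D\ge2$,*
$$
\int|Rg|\,dx\le DK^{-s/r}\|g\|_{C^s}\quad\text{for all }g\in C^s.\tag{4.1}
$$
*There is a constant $A$, depending only on $(r,s,C_1)$ and locally bounded in $s>1$, with the following property. If $K\ge D^A$, then there are a density $f'$ with $|f'/f-1|\le1/D$ and an $\omega$ with $|\omega|\le D^AK^{1/r}$ such that*
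$$
\Big|\int\ell'\,(R'c_\omega)\,f'dx\Big|\ge D^{-A}K,
$$
*where $\ell'$ and $R'$ are the leverage and residual operator at $f'$.*

When $D$ is fixed, $K^{-\zeta_\gamma}c_\omega$ has bounded Hölder norm of order $s_\gamma$, and its leverage bias is of order $K^{1-\zeta_\gamma}/n$. The Haar basis shows that $s>1$ cannot be weakened to $s\ge1$.

**Theorem 3:** *Suppose that Assumptions 1–3 are satisfied. Let $\hat\beta$ be the CF plug-in estimator in either example, or the full sample estimator of the missing data mean. Then*

*i) $\sup_{\mathcal P}|B_n|$ is of exact order $b_n$;*

*ii) $\hat\beta$ is uniformly efficient if and only if $\sqrt nb_n\to0$;*

*iii) if $\sqrt nb_n$ is unbounded, there is a fixed distribution in $\mathcal P$ at which $\hat\beta$ is not root-n consistent.*

*There is a $K$ satisfying the growth condition and $\sqrt nb_n\to0$ if and only if*
$$
2s_\gamma+s_\alpha>r.
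$$
*When $2s_\gamma+s_\alpha<r$, conclusion iii) applies to every such sequence $K$. The best worst case rate is then $n^{-(s_\gamma+s_\alpha)/(r+s_\alpha)}$.*

The distributions that produce the leverage bias have constant $\alpha_0$. In the missing data example they have data missing completely at random. For a general first step they may have a rough density. For splines they do not need one.

**Corollary 4:** *For splines of degree $\kappa\ge1$ with $\kappa+1>\max\{s_\gamma,s_\alpha\}$, Theorem 3 remains true when $\mathcal P$ is restricted to $f=1$. Moreover, let $x$ be uniform and $p(x)$ an orthonormal basis of these splines. Let $\hat\Sigma$ and $\hat h_2$ be the averages of $pp^T$ and $pR\gamma_0$ over $n$ observations. Then*
$$
\sup_{\|\gamma_0\|_{C^{s_\gamma}}\le1}\lambda_{\max}\big(E[(I-\hat\Sigma)\hat h_2\hat h_2^T(I-\hat\Sigma)]\big)\ge cK^{2-2\zeta_\gamma}/n^2
$$
*for a constant $c>0$ and all large $K$.*

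Inequality (4.2) of NR, with $j=1$, bounds this quantity by $CK^{1-2\zeta_\gamma}/n^2$ for the Haar basis. It therefore fails by a factor of $K$ for splines of every positive degree. This answers their question.

## 5. Arbitrary Regressors and Penalties

Theorem 3 leaves room for a specially designed first step. One might mix resolutions, add regressors that flatten the leverage, or arrange for the two terms of $B_n$ to cancel. The next result shows that no such design reaches the minimal condition. It makes no approximation assumption.

**Theorem 5:** *Let $s_\gamma^*,s_\alpha^*>0$ satisfy $s_\gamma^*+s_\alpha^*=r/2$ and $\max\{s_\gamma^*,s_\alpha^*\}>1$. There is $\epsilon>0$, depending only on $(r,s_\gamma^*,s_\alpha^*)$, such that the following holds. Let $\mathcal P$ be the missing data model with $s_\gamma=s_\gamma^*+\epsilon$ and $s_\alpha=s_\alpha^*+\epsilon$. For every sequence of first steps satisfying Assumption 2, the CF plug-in estimator satisfies*
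$$
\sup_{\mathcal P}E|\hat\beta-\beta_0|\ge n^{-1/2+\epsilon}\quad\text{for all large }n.
$$
*The same holds for the full sample estimator if $1\in\mathcal H$ and $J(1,1)=0$.*

In this model $s_\gamma+s_\alpha>r/2$, so HOIF estimators are efficient. The lower bound is obtained on an event where the sample second moments are close to their expectations, so it is not caused by near singularity.

Corollary 3 of NR gives efficiency of the Haar plug-in estimator when $\min\{1,s_\gamma\}+\min\{1,s_\alpha\}>r/2$. For $r\le2$ this covers all positive orders satisfying the minimal condition. For $r\ge3$ Theorem 5 applies to part of the boundary of that condition. For $r\ge5$ it applies to every boundary point with positive orders.

Theorem 5 concerns mean absolute error, and its $\epsilon$ is not sharp. We do not determine the best threshold over all first steps. None of our results covers regressors or penalties selected from the data, or leverage growing as fast as $n/\ln(n)$.

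## 6. The Doubly Robust Estimator

We now consider the DCDR estimator of NR for the missing data mean. Let $p(x)$ be a vector of splines. For each $l$, divide the observations outside $I_l$ into two disjoint sets, with sizes $\hat n_l$ and $\tilde n_l$ of order $n$. Obtain $\hat\gamma_l$ from the first. With sums taken over the second, let
$$
\tilde\alpha_l(x)=p(x)^T\Big[\sum_id_ip(x_i)p(x_i)^T\Big]^{-}\sum_ip(x_i).
$$
The estimator is
$$
\tilde\beta=\frac1n\sum_{l=1}^L\sum_{i\in I_l}\big[\hat\gamma_l(x_i)+d_i\tilde\alpha_l(x_i)\{y_i-\hat\gamma_l(x_i)\}\big].
$$
Let $\tilde b_n=K^{-\zeta_\gamma-\zeta_\alpha}+K^{2-\zeta_\gamma}/n^2$ and $c_n=n\sum_l|I_l|/(\hat n_l\tilde n_l)$.

**Theorem 6:** *Suppose that Assumptions 1 and 2 are satisfied and both first steps use the same splines, of degree $\kappa\ge1$ with $\kappa+1>\max\{s_\gamma,s_\alpha\}$. Then*
$$
\tilde\beta-\beta_0=\frac1n\sum_{i=1}^n\psi(z_i)+\tilde B_n+o_p(n^{-1/2}+\tilde b_n),
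$$
$$
\tilde B_n=-\theta\langle\alpha_0,R\gamma_0\rangle+\frac{c_n}{\theta n^2}\big\langle\ell\,S\{(\alpha_0-1)\ell\},R\gamma_0\big\rangle .
$$
*Conclusions i)–iii) of Theorem 3 hold for $\tilde\beta$, $\tilde B_n$, and $\tilde b_n$, even when $\mathcal P$ is restricted to $f=1$. Hence $K$ can be chosen to make $\tilde\beta$ uniformly efficient if and only if*
$$
4s_\gamma+3s_\alpha>2r.
$$

The last term of $\tilde B_n$ is the inner product of the leverage biases of $\hat\gamma_l$ and $\tilde\alpha_l$. Using separate samples makes their estimation errors independent but leaves this product. The extra terms in Theorems 4 and 8 of NR are thus sharp up to logarithms.

## 7. Appendix

Below, $c$ and $C$ are generic positive constants. Operators extend to complex functions by linearity, and $e_\omega(x)=\exp(2\pi i\omega^Tx)$. We use Bessel's inequality for Hilbert space valued functions. We also use two facts about a polynomial of degree $j$ bounded by one on a fixed interval: its derivative there is at most $Cj^2$ (Markov's inequality), and its coefficients are at most $C^j$. See DeVore and Lorentz (1993).

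The map $S:L_2(f)\to\mathcal H$ is the adjoint of the inclusion, so it has norm at most one. On $L_2(f)$, both $S$ and $R$ are self-adjoint and lie between $0$ and $I$. By (3.1),
$$
|k(x,x')|\le CK,\qquad\int k(x,x')^2f(x')\,dx'\le\ell(x)\le CK.\tag{7.1}
$$
For $u\in\mathcal H$ we have $\|g-u\|^2+J(u,u)=\langle g,Rg\rangle+\|u-Sg\|_{\mathcal H}^2$. So for the orders $s$ in Assumption 3 and $\|g\|_{C^s}\le1$, that assumption gives
$$
\|Rg\|^2\le\langle g,Rg\rangle\le CK^{-2s/r},\qquad\sup_x|Rg(x)|\le CK^{1/2-s/r}.\tag{7.2}
$$

Condition on the number $N$ of complete training cases. Let $\mathbb G$ denote their sample average minus its expectation. Put $\varepsilon=y-\gamma_0(x)$ and $\rho=R\gamma_0$. The normal equations are
$$
(I+\hat V)(\hat\gamma-S\gamma_0)=\hat h_1+\hat h_2,\tag{7.3}
$$
where $\hat V=\mathbb G\{k_x\otimes k_x\}$, $\hat h_1=\mathbb G\{\varepsilon k_x\}$, and $\hat h_2=\mathbb G\{\rho k_x\}$. The summands $k_x\otimes k_x$ have norm at most $CK$, and their mean has norm at most one. The dimension free form of Rudelson's inequality (Oliveira, 2010, Lemma 1) then gives, for $t>0$,
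$$
\Pr(\|\hat V\|_{op}>t)\le CN^2\exp\{-cN\min(t,t^2)/K\}.\tag{7.4}
$$
Assumption 2 implies $K\ln(n)/n\to0$, so $\|\hat V\|_{op}=o_p(1)$.

**Proof of Lemma 1:** Second moment calculations give
$$
\|\hat h_1\|_{\mathcal H}=O_p(\sqrt{K/n}),\qquad\|\hat h_2\|_{\mathcal H}=O_p(K^{-\zeta_\gamma}\sqrt{K/n}).
$$
Hence $\|\hat\gamma-\gamma_0\|=O_p(e_n)$.

We first show that if $w_0$ is bounded and $\|w-w_0\|\to0$, both being nonrandom, then
$$
\mathbb G\{w(\hat\gamma-S\gamma_0)\}=N^{-1}\langle w_0\ell,\rho\rangle+O_p(\sqrt K/n)+o_p(K^{1-\zeta_\gamma}/n).\tag{7.5}
$$
The left side is $\langle\mathbb G\{wk_x\},(I+\hat V)^{-1}(\hat h_1+\hat h_2)\rangle_{\mathcal H}$, and $\|\mathbb G\{wk_x\}\|_{\mathcal H}=O_p(\|w\|\sqrt{K/n})$. Given the covariates, the part involving $\hat h_1$ has mean zero and variance $O_p(K/n^2)$. In the part involving $\hat h_2$, replacing $w$ by $w_0$ and $(I+\hat V)^{-1}$ by $I$ costs $o_p(K^{1-\zeta_\gamma}/n)$.

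What remains is $\langle\mathbb G\{w_0k_x\},\hat h_2\rangle_{\mathcal H}$. Its mean is $N^{-1}\{\langle w_0\ell,\rho\rangle+O(\|\rho\|)\}$. Separating equal and unequal indices, its variance is at most
$$
CN^{-2}E[k(x_1,x_2)^2\rho(x_2)^2]+CN^{-3}K^2\|\rho\|^2\le CK\|\rho\|^2/N^2.
$$
This proves (7.5).

Next, (7.3) gives
$$
\langle\alpha_0,\hat\gamma-\gamma_0\rangle=-\langle\alpha_0,\rho\rangle+\mathbb G\{S\alpha_0(\varepsilon+\rho)\}-\mathbb G\{S\alpha_0(\hat\gamma-S\gamma_0)\}.
$$
Write $S\alpha_0=\alpha_0-R\alpha_0$. By (7.2), the middle term is
$$
\mathbb G\{\alpha_0\varepsilon\}+O_p(e_n/\sqrt n)+O_p(\sqrt{K/n}\,K^{-\zeta_\gamma-\zeta_\alpha}).
$$
The last term is given by (7.5) with $w_0=\alpha_0$.

Given $\hat\gamma_l$, the average over $I_l$ of $m(z_i,\hat\gamma_l)-m(z_i,\gamma_0)$ is $\theta\langle\alpha_0,\hat\gamma_l-\gamma_0\rangle+O_p(e_n/\sqrt n)$. Also $N=\theta n(L-1)/L+O_p(\sqrt n)$. Summing over groups gives the expansion. The bound on $B_n$ follows from (7.1), (7.2), and the Cauchy–Schwarz inequality for the form $\langle\cdot,R\,\cdot\rangle$.

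For the full sample estimator, condition on all the $d_i$ and on the complete cases. The other covariates are then independent of $\hat\gamma$, so
$$
\frac1n\sum_i(\hat\gamma-\gamma_0)(x_i)=\theta\langle\alpha_0,\hat\gamma-\gamma_0\rangle+\frac Nn\mathbb G\{\hat\gamma-S\gamma_0\}+O_p(e_n/\sqrt n).
$$
Apply (7.5) once more, with $w=1$. *Q.E.D.*

We now turn to Theorem 2. In its proof $A$ is a generic exponent, and constants are absorbed into powers of $D\ge2$. Define a map from $L_2(f)$ to Hilbert–Schmidt (HS) operators on $\mathcal H$ by
$$
\Gamma g=\int g(x)\,k_x\otimes k_x\,f(x)\,dx,\qquad M=\Gamma^*\Gamma .
$$
Then $\Gamma^*Z(x)=\langle k_x,Zk_x\rangle_{\mathcal H}$, so $\Gamma^*(w\otimes u)=wu$. Also $(\Gamma g)u=S(gu)$ and $\|\Gamma g\|_{op}\le\sup|g|$. The operator $M$ has kernel $k(x,x')^2$. By (7.1) and the Schur test,
$$
\|M\|_{op}\le CK,\qquad\operatorname{tr}M=\int\ell^2f\,dx\le CK^2.
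$$

**Lemma A1:** *Under the conditions of Theorem 2, $\|RMR\|_{HS}^2\ge D^{-A}K^3$.*

Proof: Cut $[0,1]^r$ into $\nu^r$ equal cubes $Q$. Put $\delta=\nu K^{-1/r}$ and $\tau=D\delta^s$. Fix smooth functions $\phi_0,\dots,\phi_r$ with compact support in $(0,1)^r$. Choose them so that $\phi_0\not\equiv0$, $|\phi_0|\le1$, and $\phi_j(u)=u_j$ on the support of $\phi_0$ for $j\ge1$. Let $\phi_{jQ}$ be the copy of $\phi_j$ on $Q$.

Every sum $\sum_Q\pm\phi_{jQ}$ has $C^s$ norm at most $C\nu^s$. With independent random signs, $E|\sum_{Q'}\pm R\phi_{jQ'}(x)|\ge|R\phi_{jQ}(x)|$ for each $Q$. So (4.1) gives
$$
\sum_Q\int_Q|R\phi_{jQ}|\,dx\le C\tau.\tag{7.6}
$$

Let $w_{jQ}=S\phi_{jQ}$ and $\eta_{jQ}=\sup\{\|R(w_{jQ}u)\|:\|u\|_{\mathcal H}\le1\}$. Fix $j$ and any unit vectors $u_Q\in\mathcal H$. The $\phi_{jQ}$ are orthogonal and $S$ is a contraction. Hence the map $Z:(t_Q)\mapsto\sum_Qt_Q\,w_{jQ}\otimes u_Q$ has squared norm at most $C\nu^{-r}$.

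The numbers $\|R(w_{jQ}u_Q)\|^2$ are the diagonal entries of $Z^*\Gamma R^2\Gamma^*Z$. The operator $\Gamma R^2\Gamma^*$ has the same nonzero eigenvalues as $RMR$. Therefore
$$
\sum_Q\eta_{jQ}^4\le C\nu^{-2r}\|RMR\|_{HS}^2.\tag{7.7}
$$
Define $\eta$ by $\eta^4=\nu^{-3r}\|RMR\|_{HS}^2$. By (7.6) and (7.7), one cube $Q$ satisfies, for all $j$,
$$
\int_Q|R\phi_{jQ}|\,dx\le C\tau\nu^{-r},\qquad\eta_{jQ}\le C\eta .
$$
Fix this cube and drop its subscript.

Let $W_j$ be multiplication by the bounded real function $w_j$ on $L_2(f)$. Then $\|RW_jS\|_{op}\le C\eta$. Since $SW_j-W_jS=SW_jR-RW_jS$, this commutator has norm at most $C\eta$. For $\omega\in\{1,\dots,m\}^r$ define
$$
U_\omega=\exp\Big(2\pi i\sum_{j\ge1}\omega_jW_j\Big),\qquad g_\omega=\phi_0\exp\Big(2\pi i\sum_{j\ge1}\omega_j\phi_j\Big).
$$
For self-adjoint $W$, differentiating $e^{itW}Se^{-itW}$ shows that $\|Se^{iW}-e^{iW}S\|_{op}\le\|SW-WS\|_{op}$. Hence $\|SU_\omega-U_\omega S\|_{op}\le Cm\eta$.

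Using $|e^{iu}-e^{iv}|^2\le2|u-v|$ and $R^2\le R$, we also have
$$
\|U_\omega\phi_0-g_\omega\|^2\le Cm\tau\nu^{-r},\qquad\|R\phi_0\|^2\le\langle\phi_0,R\phi_0\rangle\le C\tau\nu^{-r}.
$$
It follows that, for every $\omega$,
$$
\|Rg_\omega\|\le C\{(m\tau)^{1/2}+m\eta\}\nu^{-r/2}.
$$

On the other hand, each $g_\omega$ is $\phi_0$ times a different exponential, and these exponentials are orthogonal on $Q$. Bessel's inequality gives
$$
\sum_\omega\|Sg_\omega\|_{\mathcal H}^2\le C\nu^{-r}\int_Q\ell\,dx\le CK\nu^{-2r}.
$$
So some $\omega$ has $\|Sg_\omega\|\le C(m\delta)^{-r/2}\nu^{-r/2}$. Since $\|g_\omega\|\ge c\nu^{-r/2}$, we conclude that
$$
c\le(m\tau)^{1/2}+m\eta+(m\delta)^{-r/2}.
$$

Take $m=\lceil C'/\delta\rceil$, with $C'$ large enough that the last term is at most $c/3$. Then $m\tau\le CD\delta^{s-1}$ for $\delta\le1$. Choose $\nu$ so that $\delta$ is within a factor of two of $(c'/D)^{1/(s-1)}$, with $c'$ small enough that the first term is at most $c/3$. This is possible when $K\ge D^A$. Then $\eta\ge c\delta$, and $\|RMR\|_{HS}^2\ge c\delta^{4+3r}K^3$. *Q.E.D.*

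**Lemma A2:** *Under the conditions of Theorem 2, there is $g$ with $|g|\le1$, $\int gf\,dx=0$, and $\|RMg\|\ge D^{-A}K$.*

Proof: Let $u_j$ be orthonormal eigenfunctions of $RM^2R$, with eigenvalues $\sigma_j^2$. Then $\sum\sigma_j\le\operatorname{tr}M\le CK^2$. By Lemma A1, $\sum\sigma_j^2\ge D^{-A}K^3$. Hölder's inequality gives
$$
\sum\sigma_j^4\ge\Big(\sum\sigma_j^2\Big)^3\Big/\Big(\sum\sigma_j\Big)^2\ge D^{-A}K^5.
$$

Let $G=K^{-3/2}\sum_j\xi_jMRu_j$, with $\xi_j$ independent standard normal. Each $G(x)$ is normal, with variance at most $K^{-3}\int k(x,x')^4f(x')dx'\le C$. Also
$$
E\|RMG\|^2=K^{-3}\sum\sigma_j^4\ge D^{-A}K^2,\qquad E\langle G,1\rangle^2\le K^{-3}\|RM1\|^2\le C/K .
$$
Let $G_t$ be $G\,1(|G|\le t)$ minus its mean under $f$. Then $E\|G-G_t\|^2\le C(t^{-2}+K^{-1})$. Take $t$ to be a large enough power of $D$. Since $\|RM\|_{op}\le CK$, we get $E\|RMG_t\|^2\ge D^{-A}K^2$. Some realization of $G_t/(2t)$ has the required properties. *Q.E.D.*

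**Proof of Theorem 2:** Let $|g|\le1$, $\int gf\,dx=0$, and $|t|\le1/2$. Use a subscript $t$ for objects computed at $f_t=f(1+tg)$. Put $T_t=(I+t\Gamma g)^{-1}$. The reproducing kernel at $f_t$ is $T_tk_x$. Hence
$$
\ell_t-\ell=\Gamma^*(T_t-I),\qquad R_tu=Ru-tT_tS(gRu).\tag{7.8}
$$
Let $\lambda=R\ell$ be the residual of the leverage, so that $\|\lambda\|\le CK$. By (7.8),
$$
\lambda_t=\lambda-tT_tS(g\lambda)+R_t(\ell_t-\ell).\tag{7.9}
$$

We first find a density at which $\lambda$ is large. Take $g$ from Lemma A2. We have $\|\ell_t-\ell+tMg\|\le Ct^2K$ and $\|R_t-R\|_{op}\le C|t|$. So for $t>0$, (7.9) gives
$$
t\|RMg\|\le\|\lambda_t\|+2\|\lambda\|+Ct^2K.
$$
Choose $t\le1/(3D)$ to be a small enough negative power of $D$. Then one of $\|\lambda\|$ and $\|\lambda_t\|$ is at least $D^{-A}K$. Rename the corresponding density $f$. Since $\|\lambda\|^2\le\langle\lambda,\ell\rangle\le CK\int|\lambda|f\,dx$, we have
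$$
\int|\lambda|f\,dx\ge D^{-A}K.\tag{7.10}
$$

The function $\lambda$ may be nearly orthogonal to all smooth functions, so we perturb the density again. Let $\sigma$ be the sign of $\lambda$. For $\omega\in\{1,\dots,m\}^r$ put
$$
\mu_\omega=\langle\sigma,c_\omega\rangle,\qquad g=(\sigma c_\omega-\mu_\omega)/2 .
$$
By Bessel's inequality and (7.1), each of the following has sum of squares over $\omega$ at most $CK$:
$$
|\mu_\omega|,\qquad\frac{\|\Gamma g\|_{HS}}{\sqrt K},\qquad\frac{\|S(g\lambda)\|_{\mathcal H}}K,\qquad\frac{|\langle\lambda,c_\omega\rangle|}K,\qquad\frac{|\langle|\lambda|,c_{2\omega}\rangle|}K .
$$
So for one $\omega$ all five are at most $C\vartheta$, where $\vartheta=(K/m^r)^{1/2}$.

Take $t=1/(3D)$. By (7.8) and (7.9), $\|\lambda_t-\lambda\|\le C\vartheta K$. Self-adjointness of $R_t$ and $c_\omega^2=(1+c_{2\omega})/2$ then give
$$
\int\ell_t(R_tc_\omega)f_t\,dx=\int\lambda_tc_\omega f_t\,dx=\frac t4\int|\lambda|f\,dx+O(\vartheta K).
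$$
By (7.10), it suffices to take $m$ equal to $K^{1/r}$ times a large enough power of $D$, rounded up. The two perturbations together change the density by a relative amount of at most $1/D$. *Q.E.D.*

**Proof of Theorem 3:** We index distributions by $(f,\alpha_0,\gamma_0)$, where $f$ is a density and
$$
|f-1|\le1/2,\quad\|\alpha_0-2\|_{C^{s_\alpha}}\le1/2,\quad\int\alpha_0f\,dx=2,\quad\|\gamma_0\|_{C^{s_\gamma}}\le1.
$$
For missing data, $x$ has density $\alpha_0f/2$ and $\Pr(d=1|x)=1/\alpha_0(x)$. For the covariance, $x$ has density $f$ and $a$ is $-\alpha_0(x)$ plus standard normal noise. In both, $y$ is $\gamma_0(x)$ plus independent standard normal noise. These distributions are in $\mathcal P$.

Let $\Theta_1$ be the subfamily with $\alpha_0=2$, and $\Theta_2$ the subfamily with $f=1$. Each is a complete metric space under the sup norm for $f$ and the Hölder norms for $\alpha_0$ and $\gamma_0$.

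Any subsequence has a further subsequence in one of the two cases below. In case $j$ we show that, for every ball in $\Theta_j$, the supremum of $|B_n|$ over the ball is eventually at least $cb_n$. The constant may depend on the ball. By shrinking the ball we may assume that its center satisfies the norm constraints with slack.

*Case 1: $K^{-\zeta_\gamma-\zeta_\alpha}=O(K^{1-\zeta_\gamma}/n)$.* On $\Theta_1$, (7.2) gives $\langle\alpha_0,R\gamma_0\rangle=O(K^{-\zeta_\gamma-\bar s/r})=o(b_n)$. It also gives (4.1), with $s=\bar s$ and any large fixed $D$. Apply Theorem 2 at the center of the ball. Replace $f$ by $f'$, and add $\pm cK^{-\zeta_\gamma}c_\omega$ to $\gamma_0$. For large $D$ and small $c$ these points are in the ball. For one sign, $|\langle\ell,R\gamma_0\rangle|\ge cK^{1-\zeta_\gamma}$.

*Case 2: $K^{1-\zeta_\gamma}/n=o(K^{-\zeta_\gamma-\zeta_\alpha})$.* On $\Theta_2$, Bessel's inequality gives $\sum_\omega\langle c_\omega,Sc_\omega\rangle\le CK$. So some $|\omega|\le CK^{1/r}$ has $\langle c_\omega,Rc_\omega\rangle\ge1/4$. Add $\pm cK^{-\zeta_\alpha}c_\omega$ to $\alpha_0$ and $\pm cK^{-\zeta_\gamma}c_\omega$ to $\gamma_0$. By bilinearity, one of the four choices has $|\langle\alpha_0,R\gamma_0\rangle|\ge cK^{-\zeta_\gamma-\zeta_\alpha}$.

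Together with Lemma 1, this proves i) and ii).

For iii), take a subsequence in case $j$ along which $\sqrt nb_n\to\infty$. On $\Theta_j$, both $\beta_0$ and the distribution of the data, in total variation, are continuous. So the sets
$$
F_m=\Big\{\sup_n\Pr(\sqrt n|\hat\beta-\beta_0|>m)\le1/2\Big\}
$$
are closed. If $\hat\beta$ were root-n consistent at every point, they would cover $\Theta_j$. By Baire's theorem one of them would contain a ball. But that ball contains a sequence of points with $|B_n|\ge cb_n$. Along it, Lemma 1 gives $\sqrt n|\hat\beta-\beta_0|\to\infty$ in probability, a contradiction.

Finally, when $\zeta_\gamma<1$, $b_n$ is minimized at $K$ of order $n^{1/(1+\zeta_\alpha)}$. The minimum is of order $n^{-(\zeta_\gamma+\zeta_\alpha)/(1+\zeta_\alpha)}$, which is $o(n^{-1/2})$ exactly when $2\zeta_\gamma+\zeta_\alpha>1$. When $\zeta_\gamma\ge1$, the same $K$ gives $\sqrt nb_n\to0$. *Q.E.D.*

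**Lemma A3:** *Let $f=1$ and consider splines of degree $\kappa\ge1$. For each $j\in\{0,1\}$ and large $K$ there is $\gamma$ with $\|\gamma\|_{C^{s_\gamma}}\le1$, $R\gamma=\gamma$, and $\langle\ell(S\ell)^j,\gamma\rangle\ge cK^{1+j-\zeta_\gamma}$.*

Proof: First let $r=1$, with $\nu$ knot intervals. Rescale one interval $Q$ to $[0,1]$. There $\ell/\nu$ is a bounded polynomial of degree at most $2\kappa$.

For a spline $g$, let $a(g)$ be its coefficient of degree $\kappa$ on the rescaled interval. Since $\ell$ is the sum of squares of an orthonormal basis, its coefficient of degree $2\kappa$ is $\sup_ga(g)^2/\|g\|^2$. Taking $g$ to be a B-spline shows that this is at least $c\nu$.

Fix a nonzero smooth $\phi\ge0$ with compact support in $(0,1)$. Let $w$ be the residual from projecting $\ell(S\ell)^j$ on polynomials of degree at most $\kappa$ in $L_2(\phi)$. A polynomial of degree $2\kappa$ times a nonzero polynomial has degree greater than $\kappa$. Compactness in these finite dimensional spaces therefore gives
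$$
\|w\|_{L_2(\phi)}\ge c\nu^2\int_Q|S\ell|^j\,dx.
$$

On $Q$ put $\gamma=c\nu^{-s_\gamma}\phi w/\|w\|_{L_2(\phi)}$, or zero if $w=0$. This function has Hölder norm at most one for small $c$. It is orthogonal to polynomials of degree $\kappa$ on every interval, so $R\gamma=\gamma$. Because $\int S\ell\,dx=\int\ell\,dx\ge\nu$,
$$
\langle\ell(S\ell)^j,\gamma\rangle\ge c\nu^{1-s_\gamma}\int|S\ell|^j\,dx\ge c\nu^{1+j-s_\gamma}.
$$

For general $r$, both $\ell$ and $S\ell$ are products of their one dimensional versions. Use the same $\gamma$, as a function of the first coordinate. Each other coordinate contributes a factor $\int\ell\,dx\ge\nu$ when $j=0$, and $\int(S\ell)^2dx\ge\nu^2$ when $j=1$. *Q.E.D.*

**Proof of Corollary 4:** In Case 1 above, restrict $\Theta_1$ to $f=1$ and use Lemma A3 with $j=0$ in place of Theorem 2. This gives the first conclusion.

For the second, $E[(I-\hat\Sigma)\hat h_2]=-n^{-1}E[\ell\rho\,p]$. The inner product of this vector with the unit coefficient vector of the constant function is $-n^{-1}\langle\ell,\rho\rangle$. Now use Jensen's inequality and Lemma A3. *Q.E.D.*

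**Proof of Theorem 5:** Suppose the conclusion fails along a subsequence, and work along it. The first step separates the two biases by varying the fraction of complete cases. The second deduces that the first step must approximate well. The third applies Theorem 2.

*Step 1.* Let $f$ be any density with $|f-1|\le1/2$. Let $\|\alpha-1\|_{C^{s_\alpha}}\le1/2$, $\|\gamma\|_{C^{s_\gamma}}\le1$, $Z=\int\alpha f\,dx$, and $\theta\in[1/8,1/4]$. Let $x$ have density $\alpha f/Z$, let $\Pr(d=1|x)=\theta Z/\alpha(x)$, and let $y$ be $\gamma(x)$ plus standard normal noise. This distribution is in $\mathcal P$. It has $\Pr(d=1)=\theta$ and complete case density $f$. Thus $S$, $R$, and $\ell$ do not depend on $\theta$.

Choose $\tau_n\to0$ with $n\tau_n^2/(K\ln n)\to\infty$. Put $j_n=\lceil3\ln(n)/\ln(1/\tau_n)\rceil$, so that $j_n=o(\ln n)$. For $N$ complete cases define
$$
q_\alpha(1/N)=-\langle\alpha,R\gamma\rangle+\sum_{j<j_n}E\langle S\alpha,(-\hat V)^j\hat h_2\rangle_{\mathcal H}.
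$$

The $j$th term contains $j+1$ centered sample averages. Group the summands by which observation indices are equal. A pattern with $b$ distinct indices contributes a constant times $N(N-1)\cdots(N-b+1)/N^{j+1}$. It contributes zero if any index occurs only once.

So $q_\alpha$ is a polynomial of degree less than $j_n$, and its constant term is $-\langle\alpha,R\gamma\rangle$. Only $j=1$ contributes to its linear coefficient, which is $-\langle\ell S\alpha,R\gamma\rangle+O(1)$.

Let $cn\le N\le n$. By (7.4), $\Pr(\|\hat V\|_{op}>\tau_n)$ is smaller than any power of $1/n$. Integrating (7.4) also gives $E\|\hat V\|_{op}^{2j}\le2$ for all $j\le j_n$ and large $n$. Furthermore $\|\hat h_2\|_{\mathcal H}\le CK$, and $\hat h_1$ has mean zero given the covariates. Expanding the inverse in (7.3) therefore gives
$$
E[1(\|\hat V\|_{op}\le\tau_n)\langle\alpha,\hat\gamma-\gamma\rangle\mid N]=q_\alpha(1/N)+O(1/n).
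$$
The left side is bounded. By Markov's polynomial inequality, $q_\alpha(1/N)$ is then bounded for all real $N\in[cn,n]$, with derivative $O(j_n^2/n)$ in $N$.

Let $\mathcal A$ be the event that every training sample has $N\ge cn$ and $\|\hat V\|_{op}\le\tau_n$. On its own part of this event, each $\sup|\hat\gamma_l|$ has second moment bounded by a power of $n$. So the restrictions on the other training samples affect its expectation by $O(1/n)$. Each $N$ is binomial, with $E|N-\bar N|\le C\sqrt n$ for $\bar N=\theta n(L-1)/L$. It follows that
$$
E[1(\mathcal A)(\hat\beta-\beta_0)]=Z^{-1}q_\alpha(1/\bar N)+O(j_n^2/\sqrt n).
$$

By hypothesis the left side is at most $n^{-1/2+\epsilon}$ in absolute value, for every $\theta$. So the polynomial $u\mapsto q_\alpha(u/n)$ is $O(n^{-1/2+\epsilon})$ on a fixed interval. Its coefficients are larger by a factor of at most $C^{j_n}=n^{o(1)}$. Put $\delta_n=n^{-1/2+2\epsilon}$. By linearity we obtain, for all densities with $|f-1|\le1/2$ and all $\alpha$ and $\gamma$,
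$$
|\langle\alpha,R\gamma\rangle|\le\delta_n\|\alpha\|_{C^{s_\alpha}}\|\gamma\|_{C^{s_\gamma}},\qquad|\langle\ell S1,R\gamma\rangle|\le n\delta_n\|\gamma\|_{C^{s_\gamma}}.\tag{7.11}
$$

For the full sample estimator with an unpenalized constant, the complete case residuals sum to zero. The remaining covariates have density $(\alpha/Z-\theta)f/(1-\theta)$. The same calculation gives $Z^{-1}q_\alpha-\theta q_1$, evaluated at $1/(\theta n)$, in place of $Z^{-1}q_\alpha(1/\bar N)$. Taking $\alpha=1$ bounds $q_1$, and hence every $q_\alpha$. So (7.11) holds again.

*Step 2.* Take $f=1$, and let $\alpha$ and $\gamma$ have unit Hölder norms. For $|g|\le1$ with integral zero, let
$$
H(t)=\int\alpha(R_t\gamma)(1+tg)\,dx.
$$
By (7.8), $H$ is a power series with bounded coefficients, and $H'(0)=\int g\,R\alpha\,R\gamma\,dx$. On $|t|\le1/2$ it is bounded by $\delta_n$, and it is within $1/n$ of its Taylor polynomial of degree $C\ln n$. Markov's polynomial inequality gives $|H'(0)|\le C\delta_n\ln^2n$.

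Take $g$ to be half the centered sign of $R\alpha\,R\gamma$. For general $\alpha$ and $\gamma$ this yields
$$
\int|R\alpha\,R\gamma|\,dx\le C\delta_n\ln^2(n)\|\alpha\|_{C^{s_\alpha}}\|\gamma\|_{C^{s_\gamma}}+|\langle R\alpha,R\gamma\rangle|.\tag{7.12}
$$

Let $s>1$ and $s'$ be the larger and smaller of $s_\gamma$ and $s_\alpha$. In (7.12), use an arbitrary $u\in C^s$ as the function of order $s$. Use the real and imaginary parts of $e_\omega$ as the other function, and average over $\omega\in\{1,\dots,\lceil n^{1/r}\rceil\}^r$.

Bessel's inequality gives $\sum_\omega|Se_\omega(x)|^2\le K=o(n)$. So the average of $|Re_\omega(x)|$ is at least $1/2$ at every $x$. It also shows that the average of $|\langle R^2u,e_\omega\rangle|$ is at most $\|u\|/\sqrt n$. Since $s+s'=r/2+2\epsilon$,
$$
\int|Ru|\,dx\le C\{\delta_n\ln^2(n)\,n^{s'/r}+n^{-1/2}\}\|u\|_{C^s}\le n^{5\epsilon}n^{-s/r}\|u\|_{C^s}.
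$$

*Step 3.* Inequality (3.1) also holds with $n$ in place of $K$. For small $\epsilon$, Theorem 2 therefore applies with that value and $D=n^{5\epsilon}$. It gives a density with $|f-1|\le1/2$ and an $\omega$ such that, at this density,
$$
|\langle\ell,Rc_\omega\rangle|\ge n^{1-C\epsilon},\qquad\|c_\omega\|_{C^{s_\gamma}}\le n^{s_\gamma^*/r+C\epsilon}.
$$
Here $C$ depends only on $(r,s_\gamma^*,s_\alpha^*)$. But (7.11) gives $\|R1\|^2\le\langle1,R1\rangle\le\delta_n$, and so
$$
|\langle\ell,Rc_\omega\rangle|\le n\delta_n\|c_\omega\|_{C^{s_\gamma}}+Cn\|R1\|\le n^{1-s_\alpha^*/r+C\epsilon}+Cn^{3/4+\epsilon}.
$$
Since $s_\alpha^*>0$, these bounds are contradictory for small enough $\epsilon$. *Q.E.D.*

**Proof of Theorem 6:** Normalize $p$ so that $E[dpp^T]=I$. Then $p^Tp=\ell/\theta$. Spline projections are bounded in the sup norm, uniformly over densities bounded above and away from zero (Huang, 2003). So $S\alpha_0$ is bounded and $\sup|\rho|\le CK^{-\zeta_\gamma}$.

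Let $v$ be a function of $(x,d)$ with $|v|\le\sigma$ and $E[vp]=0$. In a subsample of size $n'$ of order $n$, let $I+V$ be the average of $dpp^T$ and let $h$ be the average of $vp$. With probability approaching one,
$$
(I+V)^{-1}h=h-Vh+(I+V)^{-1}V(Vh).
$$
The mean of $-Vh$ is $\mu=-E[d\ell vp]/(\theta n')$, which has norm at most $C\sigma K/n$. Separating equal and unequal indices, as in (7.5), gives $Var(Vh)\le C\sigma^2Kn^{-2}I$. Hence $\|Vh\|=O_p(\sigma K/n)$, and
$$
(I+V)^{-1}h=\mu+U+W,\tag{7.13}
$$
where $EU=0$, $Var(U)\le C\sigma^2I/n$, and $\|W\|=o_p(\sigma K/n)$.

Fix a group. Let $X$ be the vector (7.13) with $v=d\rho$, computed in the first training set. Let $Y$ be that vector with $v=1-dS\alpha_0$, computed in the second. Then
$$
\hat\gamma-\gamma_0=p^T(X+X^\varepsilon)-\rho,\qquad\tilde\alpha-\alpha_0=p^TY-R\alpha_0 .
$$
Given all the $x_i$ and $d_i$, the vector $X^\varepsilon$ has mean zero and variance matrix of norm $O_p(1/n)$. All three vectors have norm $o_p(1)$.

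Let $\bar F$ be the average over the evaluation group. The group's estimate, minus $\beta_0+\bar F\psi$, equals
$$
\bar F\{(1-d\alpha_0)(\hat\gamma-\gamma_0)\}+\bar F\{d(\tilde\alpha-\alpha_0)\varepsilon\}-\bar F\{d(\tilde\alpha-\alpha_0)(\hat\gamma-\gamma_0)\}.
$$
The first two terms have conditional mean zero and are $o_p(n^{-1/2})$.

In the third, the terms containing $X^\varepsilon$ are $o_p(n^{-1/2})$. So are those containing exactly one of $\rho$ and $R\alpha_0$, because both functions are orthogonal to $p$. With $\bar\Sigma=\bar F\{dpp^T\}$, the third term is therefore
$$
-\theta\langle\alpha_0,\rho\rangle-X^T\bar\Sigma Y+o_p(n^{-1/2}).
$$

The three samples are independent. So $U_X^T\bar\Sigma Y$ and $(\mu_X+W_X)^T\bar\Sigma U_Y$ are $o_p(n^{-1/2})$. Since $\|\bar\Sigma-I\|_{op}=o_p(1)$,
$$
X^T\bar\Sigma Y=\mu_X^T\mu_Y+o_p(n^{-1/2}+K^{2-\zeta_\gamma}/n^2),
$$
$$
\mu_X^T\mu_Y=-\frac{\langle\ell\,S\{(S\alpha_0-1)\ell\},\rho\rangle}{\theta\hat n_l\tilde n_l}.
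$$
Replacing $S\alpha_0$ by $\alpha_0$ costs $o(K^{2-\zeta_\gamma}/n^2)$. Summing over groups gives the expansion, and $\tilde B_n=O(\tilde b_n)$.

Now repeat the proof of Theorem 3 with $f=1$ and with $K^{2-\zeta_\gamma}/n^2$ in place of $K^{1-\zeta_\gamma}/n$. In Case 1, $\tilde B_n$ is proportional to $\langle\ell S\ell,R\gamma_0\rangle/n^2$, and Lemma A3 applies with $j=1$. Case 2 is unchanged.

When $\zeta_\gamma<2$, $\tilde b_n$ is minimized at $K$ of order $n^{2/(2+\zeta_\alpha)}$. The minimum is of order $n^{-2(\zeta_\gamma+\zeta_\alpha)/(2+\zeta_\alpha)}$, which is $o(n^{-1/2})$ exactly when $4\zeta_\gamma+3\zeta_\alpha>2$. When $\zeta_\gamma\ge2$, the same $K$ gives $\sqrt n\tilde b_n\to0$. *Q.E.D.*
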